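# Near-Optimal Probability Bounds for Hölder-Smooth ODEs Learned from Exact Random Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A probability bound for a learned ordinary differential equation (ODE) should also hold for the system that produced the data. Amorese and Lahijanian state that their Taylor series bounds converge to the true probability, and they leave finite-sample guarantees open. We show that their statement can fail for long horizons and replace it with a quantitative theorem for every fixed horizon. Suppose the vector field on $\mathbb R^n$ obeys known Lipschitz and local $C^s$ bounds with $s\ge1$, the initial state is Gaussian, and the target is a compact box. From $N$ noise-free values of the field, taken at independent states with a known positive continuous density, we construct two-sided confidence bounds of width $N^{-\gamma/n}$ up to logarithms, where
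$$\gamma=\min\Big\{\frac{s(2s+n)}{2s+1},\ \frac{(2s-1)(4s+2n-1)}{4s+n},\ s^2\Big\}.$$
This exponent is optimal for every $n$ and $s$, even if the field is also analytic. Bounds that hold with certainty have optimal width of order $N^{-s/n}$, which is polynomially larger whenever $n\ge2$ and $s>1$.

## 1 Introduction

Safety questions about a dynamical system often reduce to the probability that its state lies in a region $R$ at a time $\tau$. When the dynamics are learned, a prediction of this probability has a propagation error and a learning error. Computation reduces the first, while the data limit the second. This paper asks: *how tightly can $N$ samples of a vector field bound an event probability of the true system?*

Amorese and Lahijanian [1] reduce the probability to the volume of a moving set and expand that volume in time. They state that the expansion has infinite radius of convergence for polynomial models [1, Theorem 2]. They conclude that their bound tends to the true probability as the data, the model degree and the expansion degree grow [1, Theorem 6]. No rate is given, and finite-sample guarantees are listed as future work. We show that both statements fail for a logistic model. Analytic continuation has been used against a similar divergence in Carleman linearization [2], and polynomial optimization also yields bounds for a given model [3]. Neither addresses the learning error.

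Finite-sample theory exists for other targets, including the vector field itself [4] and reachable sets estimated from trajectories [5]. For our problem, the direct route combines a regression bound with Grönwall's inequality. With exact samples of a $C^s$ field, this gives accuracy $N^{-s/n}$.

Random sampling is known to improve on such rates for integrals [6], moments [7] and single trajectories [8]. The closest statistical result we know is due to Chen and Gao [9], who obtain the rate $N^{-s/(2s+1)}$ for hypersurface integrals from noisy data, with smoothness conditions in the nonlinear case. In our problem the unknown field moves the hypersurface. The data are also exact, as in [1], so a lower bound cannot hide perturbations in observation noise.

We expand the volume in the learning error instead of in time, and we estimate the terms from held-out samples. Expansion about a preliminary estimate goes back to [10, 11], and truncation across several scales to [12, 13]. The exponent $s^2$ parallels the rate for $C^s$ functionals in [14]. Our quadratic estimator uses differences of nearby samples, a device from variance estimation [15], and balances it against averaging along trajectories.

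Under the assumptions of Section 2, our contributions are:

i. a counterexample to the convergence statements of [1] (Proposition 2),

ii. bounds for the true system that hold with certainty and have optimal order (Theorems 8 and 10),

iii. our main result, confidence bounds of width $N^{-\gamma/n}$ up to logarithms from exact samples with a known density (Theorem 9), and

iv. a proof that this exponent is optimal for all $n\ge1$ and $s\ge1$ (Theorem 11).

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm, and $D^a$ for derivatives of order $a$. Let $m=\lceil s\rceil$. The $C^s$ norm is the sum of the supremum norms of the derivatives up to order $m-1$ and the $(s-m+1)$-Hölder seminorm of $D^{m-1}$. Thus $C^1$ means bounded and Lipschitz. Positive constants $c,C$ depend on the fixed problem data, but not on the unknown field, the sample size, the confidence level or any length scale. For $n=1$, surface measure is counting measure.

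## 2 Problem Formulation

Let $\phi$ be the flow of $\dot x=f(x)$ on $\mathbb R^n$, and let $x_0\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ diagonal and nondegenerate. Fix $\tau>0$ and a compact hyperrectangle $R$ with nonempty interior. The target is
$$P(f)=\Pr\big(\phi(x_0,\tau)\in R\big).$$

**Definition 1 (Admissible Systems).** Fix $s\ge1$ and $B,B_s>0$. By Grönwall's inequality, there is a closed ball $\mathcal X$ whose interior contains $\phi(R,-t)$ for all $t\in[0,\tau]$ and all $B$-Lipschitz $f$ with $|f(\mu)|\le B$. Let $\mathcal X'$ be its closed $1$-neighborhood. The class $\mathcal F^s$ consists of those fields that also satisfy $\|f\|_{C^s(\mathcal X')}\le B_s$.

The fields in [1] are globally Lipschitz and analytic, so each lies in $\mathcal F^s$ for every $s$, with suitable constants. We do not require analyticity.

**Problem 1.** Let $f\in\mathcal F^s$ be unknown and let $\mathcal D=\{(x_i,f(x_i))\}_{i=1}^N$. The states $x_i$ are independent with a common density that is known, positive and continuous, for example that of $x_0$. Given $\alpha\in(0,1)$, find a short interval that contains $P(f)$ with probability at least $1-\alpha$.

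The answer is governed by
$$\gamma_1=\frac{s(2s+n)}{2s+1},\qquad \gamma_2=\frac{(2s-1)(4s+2n-1)}{4s+n},\qquad \gamma=\min\{\gamma_1,\gamma_2,s^2\}.$$
We always have $s\le\gamma\le s^2$, and $\gamma>s$ exactly when $n\ge2$ and $s>1$.

## 3 Uncertainty Propagation

This section builds an estimator around a learned model and identifies the two properties that the model needs.

### 3.1 Probability as a Volume

Following [1], let $\psi:\mathbb R^n\to(0,1)^n$ apply the marginal distribution functions of $x_0$ coordinatewise, so that $\psi(x_0)$ is uniform. Take a smooth cutoff $\chi$ that equals $1$ on $\mathcal X$ and is supported in the interior of $\mathcal X'$. Define the time-reversed field
$$g=-(\chi\,D\psi\,f)\circ\psi^{-1},$$
extended by zero to $\mathbb R^n$. It is supported in $S=\psi(\mathcal X')$ and satisfies $\|g\|_{C^s}\le C$. From now on, $R$ denotes the box $\psi(R)$. If $\Phi^g_t$ is the flow of $g$, then
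$$P(f)=V(g):=\operatorname{Vol}\big(\Phi^g_\tau(R)\big).$$
The data give the values of $g$ at $U_i=\psi(x_i)$. The density $q$ of $U_i$ is known, and $c\le q\le C$ on a fixed neighborhood of $S$.

**Lemma 1.** *If $g$ and $g'$ are $C$-Lipschitz and supported in $[0,1]^n$, then $|V(g)-V(g')|\le C\|g-g'\|$.*

*Proof.* Let $u$ lie in exactly one of $\Phi^g_\tau(R)$ and $\Phi^{g'}_\tau(R)$. Its two preimages are within $C\|g-g'\|$ of each other, and exactly one lies in $R$. Hence $\Phi^g_{-\tau}(u)$ is within that distance of $\partial R$. This neighborhood has volume at most $C\|g-g'\|$, and $\Phi^g_\tau$ is $C$-Lipschitz. ∎

Let $v(t)=\operatorname{Vol}(\Phi^g_t(R))$, and let $T_k$ be its degree-$k$ Taylor polynomial at $0$, evaluated at $\tau$. In the notation of [1], $v^{(k)}(0)=\int_R(-1)^k\Gamma_k$, and the bound in [1, Theorem 6] is
$$\bar P^k=T_k+\delta_k\operatorname{Vol}(\mathcal R)\frac{\tau^{k+1}}{(k+1)!},\qquad \mathcal R\supseteq R,\quad \delta_k\ge\sup_{\mathcal R}(-1)^{k+1}\Gamma_{k+1}.$$

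**Proposition 2.** *There are a box and a globally Lipschitz analytic system, represented exactly by a quadratic Bernstein model, for which $v$ has radius of convergence $\pi$ and $\limsup_k\bar P^k=\infty$ for every $\tau>\pi$.*

*Proof.* Take $n=1$, $x_0\sim\mathcal N(0,1)$ and $f=\psi(1-\psi)/\psi'$. Mills' inequality gives $|xf(x)|\le1$, so $f'=1-2\psi+xf$ is bounded. The transformed system is $\dot u=u(1-u)$. For $R=[1/4,1/2]$,
$$v(t)=\frac1{1+e^t}-\frac1{1+3e^t},$$
whose poles nearest to the origin are $\pm i\pi$.

Suppose $T_k\le A$ for all $k$. The series $\sum_k(A-T_k)z^k=(A-v(\tau z))/(1-z)$ then has nonnegative coefficients and radius $\pi/\tau<1$. By Pringsheim's theorem it is singular at $z=\pi/\tau$, although $v$ is analytic on the real line. So $T_k$ is unbounded above. Whenever $T_{k+1}$ exceeds all earlier values, $v^{(k+1)}(0)>0$. In that case $\delta_k\operatorname{Vol}(\mathcal R)\ge v^{(k+1)}(0)$, and so $\bar P^k\ge T_{k+1}$. ∎

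The proof of [1, Theorem 2] iterates Cauchy's estimate without shrinking the domain, which omits a factorial. Proposition 2 does not contradict the validity of $\bar P^k$ as an upper bound for the model.

### 3.2 Taylor Expansion in the Vector Field

Let $\hat g$ and $h$ be smooth and compactly supported. Put $g_\theta=\hat g+\theta h$ for $\theta\in[0,1]$, assume $\|Dg_\theta\|\le C$, and write $\Phi_t$ for the flow of $g_\theta$. A *term of order $k$ and weight $w$* is a function of $(y,t)$ of the form
$$\int_{[0,\tau]^{k+p}}b(y,t,\mathbf t)\prod_{i=1}^k\partial^{\beta_i}h(\Phi_{t_i}y)\prod_{j=1}^p\partial^{\beta'_j}g_\theta(\Phi_{t_{k+j}}y)\,d\mathbf t. \tag{1}$$
Each factor stands for one scalar component. We require that $b$ is determined by $g_\theta$, that $|b|\le C$ and $|\beta'_j|\ge2$, and that
$$\sum_i|\beta_i|+\sum_j(|\beta'_j|-1)\le w.$$

**Lemma 3.** *For $k\ge1$, the derivative $\frac{d^k}{d\theta^k}V(g_\theta)$ is a finite sum of integrals over $y\in\partial R$ of terms of order $k$ and weight $k-1$.*

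*Proof.* Orders and weights add under multiplication. Both are preserved by time integration against bounded coefficients determined by $g_\theta$. The matrix $A_t=D\Phi_t$ and its inverse are such coefficients.

Let $Z_k=\partial_\theta^k\Phi_t$. We show by induction that the entries of $Z_k$ and $D_yZ_k$ are sums of terms of order $k$, with weights $k-1$ and $k$ respectively. We have $Z_k(0)=0$ and $\dot Z_k=Dg_\theta Z_k+S_k$. Here $S_k$ is a linear combination of expressions
$$D^pg_\theta[Z_{k_1},\dots,Z_{k_p}]\quad\Big(p\ge2,\ \sum k_i=k\Big),\qquad D^ph[Z_{k_1},\dots,Z_{k_p}]\quad\Big(p\ge0,\ \sum k_i=k-1\Big).$$
They have order $k$, and their weights $(p-1)+(k-p)$ and $p+(k-1-p)$ both equal $k-1$. The formula $Z_k(t)=\int_0^tA_tA_{t'}^{-1}S_k(t')\,dt'$ gives the claim for $Z_k$.

The equation for $D_yZ_k$ has forcing $D^2g_\theta[A_t,Z_k]+D_yS_k$. The first part has weight $k$. In the second, the derivative either falls on the outer factor or replaces one $Z_{k_i}$ by $D_yZ_{k_i}$. Each raises the weight by one, which completes the induction.

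Finally, Reynolds' transport theorem in the parameter $\theta$ gives
$$\frac{d}{d\theta}V(g_\theta)=\int_{\partial R}\nu\cdot\operatorname{adj}(A_\tau)Z_1(\tau)\,dy,$$
where $\nu$ is the outer normal. The adjugate is polynomial in $A_\tau$, and $\partial_\theta^jA_\tau=D_yZ_j$. Differentiating $k-1$ more times proves the lemma. ∎

Thus the coefficients involve only trajectories that start on $\partial R$, and the $k$-th coefficient loses at most $k-1$ derivatives in total.

### 3.3 Bounding the Remainder

Let $\delta$ be a resolution smaller than a fixed constant. We require the following of the learned model $\hat g$.

- **(P1)** It is smooth and supported within $C\delta$ of $S$, and $\|D^a\hat g\|\le C\max(1,\delta^{s-a})$ for each fixed $a$.
- **(P2)** The residual $r=g-\hat g$ satisfies $\|r(\delta\,\cdot)\|_{C^s}\le C\delta^s$.

Fix a smooth kernel $K$ supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,m-1$. Put $K_\ell=\ell^{-n}K(\cdot/\ell)$. Let $\mathcal S$ be the set of scales $2^{-j}\delta\ge\delta^{\gamma/s}$ with $j\ge0$, and let $\ell_*$ be the smallest. Then
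$$\delta^s\le\ell_*\le\delta,\qquad \ell_*^s\le C\delta^\gamma.$$
Define $Q_\delta=K_\delta$ and $Q_\ell=K_\ell-K_{2\ell}$ for $\ell<\delta$, and take
$$h=K_{\ell_*}*r=\sum_{\ell\in\mathcal S}Q_\ell*r.$$
Subtracting local Taylor polynomials and using (P2) gives the standard estimates
$$\|r-h\|\le C\ell_*^s,\qquad \|D^aQ_\ell*r\|\le C\ell^{s-a},\qquad \|D^ah\|\le C\max(\delta^{s-a},\ell_*^{s-a}). \tag{2}$$

By Lemma 3, the $k$-th Taylor coefficient of $V(g_\theta)$ at $\theta=0$ is $\Lambda_k(h,\dots,h)$ for a $k$-linear form $\Lambda_k$ determined by $\hat g$. By (P1), $\Lambda_k(h_1,\dots,h_k)$ is a finite sum of integrals
$$\int_{\partial R}\int_{[0,\tau]^k}b(y,\mathbf t)\prod_{i=1}^k\partial^{\beta_i}h_i(\hat\Phi_{t_i}y)\,d\mathbf t\,dy,\qquad \sum|\beta_i|\le k-1,\quad |b|\le C\delta^{\sum|\beta_i|-(k-1)}, \tag{3}$$
where $\hat\Phi$ is the flow of $\hat g$.

**Lemma 4.** *Under (P1) and (P2),*
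$$\Big|V(g)-V(\hat g)-\sum_{k=1}^m\Lambda_k(h,\dots,h)\Big|\le C\delta^\gamma.$$

*Proof.* Lemma 1 and (2) give $|V(g)-V(g_1)|\le C\ell_*^s$. By Taylor's theorem and Lemma 3, it remains to bound each term of order $m+1$ and weight $m$ by $C\ell_*^s$.

Let $\kappa(a)=(1-1/s)\min(a,s)$, which is subadditive. From (P1), (2) and $\delta\le\ell_*^{1/s}$,
$$\|D^ah\|\le C\ell_*^{\,1-a+\kappa(a)},\qquad \|D^{a+1}g_\theta\|\le C\ell_*^{-a+\min(a,s-1)}\le C\ell_*^{-a+\kappa(a)}.$$
A term whose derivative count in (1) equals $w\le m$ is therefore at most $C\ell_*^{\,e}$, where
$$e=m+1-w+\kappa(w)=\min\{m+1-w/s,\ m-w+s\}.$$
Since $m\ge s$, we have $m+1-m/s\ge s$. Hence $e\ge s$. ∎

The degree $m=\lceil s\rceil$ therefore suffices at every horizon. The horizon affects only the constants.

### 3.4 Estimating the Coefficients

The residual $r$ is known exactly at every sample. Suppose we have $m$ batches of $M\ge c\delta^{-n}$ samples, independent of each other and of $\hat g$.

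Expand $\Lambda_k(h,\dots,h)$ over tuples $(\ell_1,\dots,\ell_k)\in\mathcal S^k$. For each tuple, relabel the slots so that $\ell_1\le\dots\le\ell_k$. Its contribution is $\int F$, where
$$F(z_1,\dots,z_k)=\Lambda_k\big(Q_{\ell_1}(\cdot-z_1)\,r(z_1),\ \dots,\ Q_{\ell_k}(\cdot-z_k)\,r(z_k)\big).$$
By (2) and (3),
$$\Big|\int F\Big|\le C\ell_1^{1-k}\prod_i\ell_i^s. \tag{4}$$

We make one modification. *If $k=2$ and $\ell_1<\delta$, replace $r(z_1)$ in $F$ by $r(z_1)-r(z_2)$.* This leaves $\int F$ unchanged, because $\int Q_{\ell_1}=0$.

Let $\hat F$ be the average of $F(z)/\prod_iq(z_i)$ over all $M^k$ choices of $z_i$ from batch $i$. The support of $F$ lies where $c\le q\le C$, and $\mathbb E\hat F=\int F$.

**Lemma 5.** *Let $\mathcal V=\ell_1^{\,n+1-2k}\prod_i\big(\delta^{2s+n}\ell_i^{-n}\big)$. Then $\operatorname{Var}\hat F\le C\mathcal V$. For $k=2$, moreover, $\operatorname{Var}\hat F\le C\mathcal V\,\ell_2/\delta$.*

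*Proof.* For $J\subseteq\{1,\dots,k\}$, let $F_J$ be the integral of $F$ over the variables outside $J$. Grouping pairs of summands of $\hat F$ by the samples they share gives
$$\operatorname{Var}\hat F\le C\sum_{J\ne\emptyset}\delta^{n|J|}\int F_J^2. \tag{5}$$

*Unmodified kernels.* By (2), (3) and $\|r\|\le C\delta^s$,
$$|F_J|\le C\ell_1^{1-k}\prod_{i\notin J}\ell_i^s\prod_{i\in J}\big(\delta^s\ell_i^{-n}\big)\,I_J,\qquad I_J=\int_{\partial R}\int_{[0,\tau]^k}\prod_{i\in J}\mathbf 1\{|\hat\Phi_{t_i}y-z_i|\le2\ell_i\}\,d\mathbf t\,dy. \tag{6}$$
Squaring and integrating over the $z_i$ yields
$$\int I_J^2\le C\prod_{i\in J}\ell_i^n\int\prod_{i\in J}\mathbf 1\{|\hat\Phi_{t_i}y-\hat\Phi_{t_i'}y'|\le4\ell_i\}\,d\mathbf t'\,dy'\,d\mathbf t\,dy. \tag{7}$$
The flow is bi-Lipschitz, so the indicator with index $j=\min J$ confines $y'$ to a part of $\partial R$ of area at most $C\ell_j^{n-1}$. The summand for $J$ in (5) is thus at most
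$$C\mathcal V\,(\ell_j/\ell_1)^{n-1}\prod_{i\notin J}(\ell_i/\delta)^{2s+n}.$$
For the full set $J$, this is $C\mathcal V$. For a proper subset it is at most $C\mathcal V\ell_k/\delta$. This is immediate if $1\in J$, and otherwise it follows from $\ell_j\le\delta$.

*The quadratic kernel.* Let $k=2$. If $\ell_1=\delta$, then $\ell_2=\delta$ and we are done. Otherwise $F$ is modified. The modification does not change $F_{\{2\}}$. Its contribution to $F_{\{1\}}$ contains the convolutions $\partial^{\beta_2}Q_{\ell_2}*(r_ar_b)$ of products of components of $r$. The function $\delta^{-s}r_ar_b$ satisfies (P2), so (6) still holds for $J=\{1\}$.

It remains to treat $J=\{1,2\}$. Put $\omega(y)=|\hat g(y)|$. Along a trajectory, $|\ddot u|\le C|\dot u|$, so the speed stays within constant factors of $\omega(y)$. Wherever both indicators in (6) are nonzero, $|z_1-z_2|\le C(\omega(y)+\ell_2)$. By (P2),
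$$|r(z_1)-r(z_2)|\le C\delta^s\min\Big(1,\frac{\omega(y)+\ell_2}{\delta}\Big)\le C\delta^s\Big(\frac{\omega(y)+\ell_2}{\delta}\Big)^{1/2}.$$
We may insert the last square root into $I_J$. By symmetry and $2ab\le a^2+b^2$, this inserts the factor $(\omega(y')+\ell_2)/\delta$ into (7).

The bound $|\ddot u|\le C|\dot u|$ also splits $[0,\tau]$ into boundedly many intervals, on each of which the velocity has a component at least $c\,\omega(y')$ in a fixed direction. The trajectory from $y'$ therefore spends time at most $C\ell_2/(\omega(y')+\ell_2)$ in any ball of radius $4\ell_2$. Integrating first over $t_2'$ in the weighted version of (7) gives the factor $C\ell_2/\delta$. Integrating next over $y'$ gives $C\ell_1^{n-1}$ as before. ∎

Fast trajectories average the sampling error, while slow trajectories keep the two samples close enough for their residuals to cancel. The two effects together give the factor $\ell_2/\delta$ at every speed.

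Call a tuple *retained* if $\ell_1^{1-k}\prod_i\ell_i^s>\delta^\gamma$, and define
$$\hat V=V(\hat g)+\sum_{k=1}^m\ \sum_{\text{retained tuples in }\mathcal S^k}\hat F. \tag{8}$$

**Lemma 6.** *Under (P1) and (P2), $\big(\mathbb E|\hat V-V(g)|^2\big)^{1/2}\le C\delta^\gamma\log^m(1/\delta)$.*

*Proof.* There are at most $C\log^m(1/\delta)$ tuples. By (4), each discarded tuple contributes at most $C\delta^\gamma$. In view of Lemma 4, it suffices to show that each retained tuple has variance at most $C\delta^{2\gamma}$.

Write $\ell_i=\delta^{a_i}$, $a=a_1$ and $p=\sum a_i$. Then $1\le a_i\le a\le\gamma/s$, and retention means $sp-(k-1)a<\gamma$. Write the bound of Lemma 5 as $C\delta^E$. We show that $E\ge2\gamma$.

*Case $k=1$.* Here $E=2s+n-a\ge2s+n-\gamma/s\ge2\gamma$, because $\gamma\le\gamma_1$.

*Case $k=2$.* Here $s>1$ and $E=4s+2n-1-3a-(n-1)a_2$. The pair $(a,a_2)$ lies in the triangle with vertices $(1,1)$, $(a',a')$ and $(a'',1)$, where
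$$a'=\frac{\gamma}{2s-1},\qquad a''=\frac{\gamma-s}{s-1}.$$
The affine function $E$ is largest at $(1,1)$. At $(a',a')$,
$$E-2\gamma=4s+2n-1-(4s+n)a'\ge0,$$
because $\gamma\le\gamma_2$. At $(a'',1)$, we have $E-2\gamma=2s+n-(2s+1)a''$. This is nonnegative, since $\gamma\le s^2$ gives $a''\le\gamma/s\le\gamma_1/s$.

*Case $k\ge3$.* Here $s>2$ and $E=k(2s+n)-np+(n+1-2k)a$. Replace $p$ by its upper bound $\min\{ka,(\gamma+(k-1)a)/s\}$. The resulting lower bound for $E$ decreases up to $a'=\gamma/(k(s-1)+1)$ and is affine on $[a',\gamma/s]$. It suffices to check these two endpoints. At $a=\gamma/s$,
$$E-2\gamma\ge\Big[2s+n-\frac{(2s+1)\gamma}{s}\Big]+(k-1)(2s+n)\Big[1-\frac{\gamma}{s^2}\Big]\ge0.$$
At $a=a'$,
$$E-2\gamma\ge k(2s+n)-\big(2ks+(k-1)n+1\big)a'\ge k(2s+n)-(k-1)(4s+n)a'.$$
The last expression is nonnegative, because $\gamma\le\gamma_2$, $s>2$ and $k\ge3$ give
$$a'\le\frac{2(2s-1)}{k(s-1)+1}\cdot\frac{2s+n}{4s+n}\le\frac{6}{k+1}\cdot\frac{2s+n}{4s+n}\le\frac{k}{k-1}\cdot\frac{2s+n}{4s+n}.\qquad ∎$$

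## 4 Choosing a Regressor

Any regressor with (P1) and (P2) can be used in (8). We obtain one by smoothing local least-squares fits.

Tile $\mathbb R^n$ by cubes of side $\delta$, and split each cube that meets $S$ into $k_1^n$ equal subcubes. Choose the constant $k_1$ so that, for a polynomial of degree at most $m-1$ in each variable, the supremum on the cube is at most twice the maximum over any set with a point in every subcube. Markov's polynomial inequality allows this choice. Call the data *$\delta$-dense* if every subcube contains a sample.

For such data, select one sample in each subcube and fit a Bernstein polynomial of that degree on each cube by least squares. Let $\tilde g$ be the resulting piecewise polynomial, set to zero on the other cubes. The learned model is $\hat g=K_\delta*\tilde g$.

**Lemma 7.** *For $\delta$-dense data, $\hat g$ satisfies (P1) and (P2).*

*Proof.* On each cube, a Taylor polynomial $p$ approximates $g$ within $C\delta^s$. Least squares is an orthogonal projection on $k_1^n$ values, so $|\tilde g-p|\le C\delta^s$ at the selected samples. By the choice of $k_1$, it follows that $\|\tilde g-g\|\le C\delta^s$. Hence $\|D^aK_\delta*(\tilde g-g)\|\le C\delta^{s-a}$ for each $a$.

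The moment conditions give $\|D^aK_\delta*g\|\le C\max(1,\delta^{s-a})$ for each $a$, and $\|D^a(g-K_\delta*g)\|\le C\delta^{s-a}$ for $a<s$. Also $\|K_\delta*g\|_{C^s}\le C$. Adding these estimates proves both properties. ∎

Lemmas 1 and 7 immediately give a bound that needs no sampling assumption.

**Theorem 8.** *For every $f\in\mathcal F^s$, every sufficiently small $\delta$ and every $\delta$-dense dataset, $|P(f)-V(\hat g)|\le C\delta^s$. In particular, a grid of at most $N$ samples gives an interval of width $CN^{-s/n}$ that contains $P(f)$ with certainty.*

We now add the correction terms. Put $L=\log(2N/\alpha)$ and $\delta=C_0(L/N)^{1/n}$, where $C_0$ is a large constant.

**Algorithm 1 (Corrected Volume Estimate).**

1. Learn $\hat g$ from the first half of the data. If $\delta$ exceeds the fixed threshold of Section 3.3, or this half is not $\delta$-dense, return $0$.
2. Split the second half into $\lceil8\log(2/\alpha)\rceil$ groups, each made of $m$ equal batches.
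3. Compute (8) for each group and return a median $\hat P$.

**Theorem 9 (Main Result).** *In the setting of Problem 1, for every $n\ge1$, $s\ge1$ and $\tau>0$, there is a constant $C$ such that for all $f\in\mathcal F^s$, $N\ge2$ and $\alpha\in(0,1)$,*
$$\Pr\big(\hat P-\varepsilon_N\le P(f)\le\hat P+\varepsilon_N\big)\ge1-\alpha,\qquad \varepsilon_N=C(\log N)^{\lceil s\rceil}\Big(\frac{\log(2N/\alpha)}{N}\Big)^{\gamma/n}.$$

*Proof.* If $\delta$ exceeds the threshold, a large $C$ makes $\varepsilon_N\ge1$. Otherwise there are at most $CN$ subcubes, and each is missed by the first half with probability at most $e^{-cN\delta^n}$. For large $C_0$, this half is $\delta$-dense with probability at least $1-\alpha/2$. Condition on such a first half.

The batches have size $M\ge cN/L\ge c\delta^{-n}$. By Lemmas 6 and 7 and Chebyshev's inequality, each group's estimate is within $\varepsilon_N$ of $P(f)$ with probability at least $3/4$. The groups are independent. By Hoeffding's inequality, the probability that at least half of them fail is at most $\alpha/2$. ∎

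Take $\alpha=N^{-2}$ and $\bar P_N=\hat P+\varepsilon_N$. By the Borel–Cantelli lemma, almost surely
$$0\le\bar P_N-P(f)\le N^{-\gamma/n+o(1)}$$
for all large $N$. This is the convergence sought in [1, Theorem 6], with a rate and with a bound that applies to the true system.

## 5 Lower Bounds

All our constructions act near one face of $R$. Translate the coordinates and choose $\rho>0$ so that $[-4\rho,4\rho]^n$ lies inside $\psi(\mathcal X)$ and meets $R$ exactly in $\{u_1\le0\}$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$. Put $\varphi_n(w)=\prod_i\varphi(w_i)$. We use the fields
$$g=g^0+Ge_1,\qquad g^0=\varphi_n\big(u/(4\rho)\big)\,\mathbf v,$$
where $\mathbf v$ is a constant vector and $G$ is smooth and supported in $[-\rho/2,\rho/2]^n$. If $|\mathbf v|$ and $\|G\|_{C^s}$ are small, then $g$ comes from an $f$ that satisfies the bounds of Definition 1 with a factor $2$ to spare.

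Assume also that $\tau(|\mathbf v|+\|G\|)\le\rho/4$. Trajectories that start outside $(-\rho,\rho)^n$ then never meet the support of $G$. For the others, the flow translates $u'=(u_2,\dots,u_n)$, and its Jacobian determinant is $\partial_1(\Phi^g_\tau)_1$. Integrating over $u_1\in[-\rho,0]$ gives
$$V(g)-V(g^0)=\int\xi(u')\,du',\qquad \xi(u')=\int_0^\tau G\big(\Phi^g_t(0,u')\big)\,dt. \tag{9}$$

### 5.1 Bounds That Hold with Certainty

The classical argument of [6] shows that Theorem 8 has the optimal order.

**Theorem 10.** *For any $N$ states, there are two fields in $\mathcal F^s$ that agree at those states and whose probabilities differ by at least $cN^{-s/n}$.*

*Proof.* Take $\mathbf v=ve_1$ with a small constant $v>0$. Divide $[0,v\tau]^n$ into at least $2N$ cubes of side comparable to $N^{-1/n}$. Let $G$ consist of a rescaled copy of $\varphi_n$ of height $cN^{-s/n}\le v$ in each cube whose interior contains no sample. Trajectories cross $[0,v\tau]^n$ at speed between $v$ and $2v$. By (9), $V(g)-V(g^0)\ge(2v)^{-1}\int G\ge cN^{-s/n}$. ∎

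### 5.2 Bounds That Hold with Confidence

**Theorem 11.** *In the setting of Problem 1, for every $n\ge1$, $s\ge1$ and $\epsilon>0$, every sequence of estimators $\tilde P_N$ satisfies*
$$\liminf_{N\to\infty}\ \sup_{f\in\mathcal F^s}\Pr\big(|\tilde P_N-P(f)|\ge N^{-\gamma/n-\epsilon}\big)\ge\tfrac12.$$
*The same holds if the supremum is restricted to real-analytic members of $\mathcal F^s$.*

*Proof.* Put $\delta=N^{-(1+\epsilon')/n}$ with $0<\epsilon'<n\epsilon/\gamma$, so that $N\delta^n=N^{-\epsilon'}$. Constants may now depend on $\epsilon'$.

We use the method of two fuzzy hypotheses [16]. We construct two priors on fields, labeled $+$ and $-$, such that:

- (a) the means of $V$ differ by at least $c\delta^\gamma$;
- (b) the standard deviations of $V$ are $o(\delta^\gamma)$;
- (c) the total variation distance between the laws of the data tends to $0$.

By (a) and (b), an estimate with error below $c\delta^\gamma/4$ identifies the prior, except on an event of probability $o(1)$. By (c), any test fails with probability at least $\frac12-o(1)$ under one of the priors. This gives the claim.

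For $n=1$, we have $\gamma=s$. Take $\mathbf v=0$ and $G=\pm c\delta^s\varphi(u/\delta)$. Then (9) gives (a), and the support contains no sample with probability tending to $1$. From now on, let $n\ge2$.

*Step 1: common geometry.* Fix $k_0\ge2$ such that $\delta^{1-n}(N\delta^n)^{k_0}\to0$. Let $k\ge1$ be an integer chosen below, and take $\mathbf v=(2k+1)\delta e_2/\tau$. Place *sites* $z$ on a grid of spacing $10k\delta$ in $\{0\}\times[-\rho/4,\rho/4]^{n-1}$. Each site has $k$ consecutive cubes of side $2\delta$, centered at $z+(2j-1)\delta e_2$ for $1\le j\le k$. Let $w\in[-1,1]^n$ denote the rescaled coordinate in a cube.

The function $G$ will be supported in these cubes, independent across sites, and bounded by a small multiple of $\delta^s$. Each trajectory in (9) meets the cubes of at most one site, and $\xi$ is its final $u_1$-coordinate. So (9) is a sum of $O(\delta^{1-n})$ independent variables of size $O(\delta^{s+n-1})$. Its standard deviation is $O(\delta^{s+(n-1)/2})$. This proves (b), because
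$$\gamma\le\gamma_1=s+\frac{s(n-1)}{2s+1}<s+\frac{n-1}2.$$

For such a trajectory, let $t_j\ge0$ be the time integral of $\varphi_n(w)$ in cube $j$. Since $|w_1|\le\frac12$ throughout, $t_j$ depends only on $u'$. We have $t_j\ge\tau/(2k+1)$ for every $j$ whenever
$$u_2-z_2\in[-\delta,0],\qquad |u_i-z_i|\le\delta/2\quad(i\ge3). \tag{10}$$
Over all sites, these starting points have measure at least $c$.

*Step 2: the case $\gamma=s^2$.* Take $k=k_0$ and $\ell=\delta^s$. At each site, draw signs $\sigma_1,\dots,\sigma_k$ uniformly subject to $\prod_j\sigma_j=\pm1$, according to the prior. In cube $j$, set
$$G=c\,\sigma_j\delta^s\varphi_n(w)\quad(j<k),\qquad G=c\,\sigma_k\ell^se^{u_1/\ell}\varphi(u_1/\ell)\varphi_n(w)\quad(j=k).$$
The $C^s$ norm is $O(c)$. As in additive secret sharing, any $k-1$ of the signs are independent and uniform under both priors. Given the sample states, the data laws therefore agree unless some site has a sample in all $k$ cubes. This has probability $O(\delta^{1-n}(N\delta^n)^k)=o(1)$, which proves (c).

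For small $c$, trajectories stay in $|u_1|\le\ell/2$. Put $b_j=ct_j$ for $j<k$ and $b_k=c\ell^{s-1}t_k$. After the first $k-1$ cubes, $u_1/\ell$ equals $Y=\sum_{j<k}\sigma_jb_j$. Solving the separable equation in the last cube gives
$$\xi/\ell=Y-\log\big(1-\sigma_kb_ke^Y\big)=Y+\sum_{p\ge1}\frac{(\sigma_kb_k)^pe^{pY}}p.$$
The difference between the two prior means of $\xi$ is $2\,\mathbb E[\xi\prod_j\sigma_j]$, taken over independent uniform signs. It equals
$$2\ell\sum_{p\text{ odd}}\frac{b_k^p}{p}\prod_{j<k}\sinh(pb_j)\ \ge\ 2c^k\ell^s\prod_jt_j.$$
Integrating over $u'$ and using (10) proves (a), since $\ell^s=\delta^{s^2}$.

*Step 3: the priors when $\gamma<s^2$.* Now $s>1$. Take $k\in\{1,2\}$ with $\gamma=\gamma_k$, and define $\ell$ by $\ell^{k(s-1)+1}=\delta^\gamma$. Equivalently,
$$\ell^{2s+1}=\delta^{2s+n}\quad(k=1),\qquad \ell^{4s+n}=\delta^{4s+2n-1}\quad(k=2). \tag{11}$$
Then $\ell=o(\delta)$ and $\delta^s=o(\ell)$.

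At each site, pack the set $\{|u_i-z_i|\le\delta/2,\ i\ge3\}$ with order $(\delta/\ell)^{n-2}$ disjointly supported bumps $\zeta_T=\prod_{i\ge3}\varphi((u_i-T_i)/\ell)$. For $n=2$, use the single function $\zeta_T=1$. The *tube* $T$ is the part of the site's cubes where $|u_1|<\ell$ and $\zeta_T>0$. There are $O(\delta^{-1}\ell^{2-n})$ tubes in total, each of volume $O(\delta\ell^{n-1})$.

Independently for each tube, draw signs $\sigma_{T,1},\dots,\sigma_{T,k}$ uniformly subject to their product being $\pm1$, according to the prior. Independently for each cube, draw a polynomial $W$ of degree less than $k_0$, whose coefficients are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. In cube $j$, set
$$G=c\,\varphi_n(w)\Big[\delta^sW(w)+\ell^s\,(u_1/\ell)^{j-1}\varphi(u_1/\ell)\sum_T\sigma_{T,j}\zeta_T\Big].$$
The $C^s$ norm is again $O(c)$. The polynomial $W$ will mask the signs in the absence of observation noise.

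*Step 4: separation.* Fix the polynomials and a trajectory in tube $T$. It stays in $|u_1|\le C\delta^s\le\ell/2$, and $\zeta=\zeta_T$ is constant along it. Regard the signs $\sigma_j=\sigma_{T,j}$ as parameters in $[-1,1]$. Since $\partial_1G=o(1)$, the variational equation shows that the displacement $Y$ accumulated in the first cube satisfies
$$\partial_{\sigma_1}Y=(1+o(1))\,c\,\ell^s\zeta t_1.$$
For $k=1$, we have $\xi=Y$. For $k=2$, $\xi$ is a function of $Y$ and $\sigma_2$, and integration in the second cube gives
$$\partial_Y\xi=\exp\Big(c\,\sigma_2\ell^{s-1}\zeta t_2+c\,\delta^{s-1}\int\varphi_n(w)\,\partial_1W(w)\,dt\Big).$$
In that cube, $|\partial_{\sigma_2}u_1|\le C\ell^s\zeta t_2$. The $\sigma_2$-derivative of the second summand in the exponent is thus $O(\delta^{s-2}\ell^s\zeta t_2)=o(\ell^{s-1})\,\zeta t_2$. In both cases we obtain, uniformly,
$$\partial_{\sigma_1}\cdots\partial_{\sigma_k}\xi=(1+o(1))\,(c\zeta)^k\,\ell^{k(s-1)+1}\prod_jt_j.$$
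The difference between the two means of $\xi$ is $2^{1-k}$ times the integral of this derivative over $[-1,1]^k$. It is zero for trajectories outside the tubes. A fixed fraction of the points in (10) have $\zeta=1$, so (a) follows.

*Step 5: indistinguishability.* Let $\mathcal E$ be the event that every cube holds at most $k_0$ samples and that samples in the same cube are at least $N^{-2}$ apart. A union bound gives $\Pr(\mathcal E)\to1$. Condition on sample states in $\mathcal E$, and write $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$.

Flipping $\sigma_{T,j}$ has the same effect on the data as adding a polynomial $W^*$ to $W$. Its prescribed values have size at most $2(\ell/\delta)^s$ at the samples in $T$, and are zero at the cube's other samples. Construct $W^*$ from the Lagrange polynomials
$$\prod_{i'\ne i}\frac{\langle w-w^{(i')},\,w^{(i)}-w^{(i')}\rangle}{|w^{(i)}-w^{(i')}|^2},$$
where the $w^{(i)}$ are the samples in the cube. The square root of the coefficient density is Lipschitz and compactly supported. So the Hellinger distance between the laws of $W$ and $W+W^*$ is at most $C$ times the coefficient norm of $W^*$. With all other signs fixed, the two data laws $p_+,p_-$ in cube $j$ therefore satisfy
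$$H^2(p_+,p_-)\le\Delta_{T,j}:=C(\ell/\delta)^{2s}\sum_{i\text{ in }T}\ \prod_{i'\ne i}|w^{(i)}-w^{(i')}|^{-2}.$$

For $k=2$, write $p_\pm=\bar p\,(1\pm\eta)$ in the first cube and $p'_\pm=\bar p'(1\pm\eta')$ in the second. Then $\int\bar p\,\eta^2\le H^2(p_+,p_-)$, and likewise for $\eta'$. Averaging over the signs of $T$ with product $\pm1$ gives the joint law $\bar p\,\bar p'(1\pm\eta\eta')$. Since $(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2$, these two laws have $H^2\le2\Delta_{T,1}\Delta_{T,2}$.

For either value of $k$, switching one tube from prior $+$ to prior $-$ thus costs at most $2\prod_j\Delta_{T,j}$ in $H^2$. By convexity, this remains true after averaging over the other signs. At most $k_0$ tubes per site have nonzero cost. The triangle inequality within sites and subadditivity across independent sites give
$$H^2\le2k_0\sum_T\prod_{j=1}^k\Delta_{T,j}$$
for the conditional laws of all the data.

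To average this over $\mathcal E$, bound each product by a sum over tuples of distinct sample indices. Such a tuple has, in each cube, one sample in the tube and fewer than $k_0$ companions. Summing and integrating over a companion contributes at most
$$CN\delta^n\int_{N^{-2}\le|w|\le C}|w|^{-2}\,dw\le CN\delta^n\log N=o(1),$$
because $n\ge2$. Each tube sample contributes at most $CN\delta\ell^{n-1}$. By (11),
$$\mathbb E\big[H^2\,\mathbf 1_{\mathcal E}\big]\le C\delta^{-1}\ell^{2-n}\Big(N\delta\ell^{n-1}(\ell/\delta)^{2s}\Big)^k=C(N\delta^n)^k\to0.$$
Total variation is at most $H$, so (c) holds.

*Step 6: analytic fields.* Fix $N$, and in any of the priors above replace $f$ by
$$f*\mathcal N(0,\lambda^2I)+\lambda' e^{-|x|^2}Z(x).$$
Here $Z$ is an independent polynomial field of degree less than $N$, with independent coefficients uniform on $[-1,1]$. For small $\lambda,\lambda'>0$, the new field is analytic and belongs to $\mathcal F^s$. By Lemma 1, we may also ensure that $P$ changes by at most $\delta^{\gamma+1}$.

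At distinct sample states, the values of the added term have a joint density. Fix $\lambda'$ and let $\lambda\to0$. By continuity of translations in $L^1$ and dominated convergence, each data law converges in total variation to its counterpart with $\lambda=0$. Those counterparts arise by applying the same randomization to the two original data laws, which cannot increase their distance. So (a), (b) and (c) persist if $\lambda$ is small enough for each $N$. ∎

## 6 Discussion

Each part of $\gamma$ reflects a different obstruction. The exponent $\gamma_1$ comes from the scarcity of samples near a face of $R$. The exponent $\gamma_2$ comes from two perturbations met in succession by trajectories that travel about one sample spacing. The exponent $s^2$ arises because the position of the face is known only to accuracy $\delta^s$, and the field can oscillate at that scale.

All three regimes occur. The table lists the exponent of $1/N$ in the optimal width.

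| $n$ | $s$ | With certainty, $s/n$ | With confidence, $\gamma/n$ | Active term |
|---|---|---|---|---|
| 2 | 2 | $1$ | $6/5$ | $\gamma_1$ |
| 4 | 2 | $1/2$ | $4/5$ | $\gamma_1$ |
| 8 | 2 | $1/4$ | $1/2$ | $s^2$ |
| 12 | 3 | $1/4$ | $175/288$ | $\gamma_2$ |

**Limitations.** Theorems 8 and 9 need exact field values and known smoothness bounds, and Theorem 9 also needs the sampling density. The constants depend on $n$, $\tau$ and $R$ and may be large. Theorems 9 and 11 identify the exponent but leave subpolynomial factors open. Theorem 11 does not exclude faster rates when bounds on a complex neighborhood are known. Finally, our results count samples and treat the integrals in (8) as exact. Evaluating them needs no further data, but any numerical error must be added to the width. We report no experiments.

## 7 Conclusion

Expanding the volume in the learning error gives finite-sample probability bounds for the true system at every fixed horizon. For fields with known Lipschitz and $C^s$ bounds, observed exactly at random states with a known density, the optimal exponent of the width is $\gamma/n$. When $n\ge2$ and $s>1$, these confidence bounds are polynomially narrower in the worst case than any bound that holds with certainty.
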